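\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Offset-free setpoint tracking for finitely many plants using one neuron:\\ conditions on the real axis suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a neural network adds to linear integral control when the plant is only known to be one of finitely many discrete-time linear systems. Suppose that some linear controller leaves none of the closed loops with a \emph{real} eigenvalue of modulus at least one. We prove that a time-invariant controller made of linear filters and a \emph{single} ReLU neuron then tracks every constant reference for all of the plants, with global exponential stability. For single-input single-output plants, it is enough that every two of them share a linear tracking controller. The part of this pairwise condition that concerns the positive real axis is necessary for ReLU networks of any size. Hence, whenever its part on the negative axis holds, one neuron solves the problem if any ReLU network does. Finally, we give three first-order plants for which one neuron succeeds while all linear controllers and all networks with smooth activations fail. These are existence results, and the linear filters we construct have very large order and gain.
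\end{abstract}

\section{Introduction}
Neural network (NN) controllers are often proposed for plants whose model is not known precisely. Pauli et al.~\cite{pauli} combine an NN with an integrator and, building on \cite{yin}, certify offset-free setpoint tracking by linear matrix inequalities (LMIs). The reason for using an NN is the hope that it can do more than a linear controller. However, a certificate that only uses sector bounds also certifies the linear controller obtained by replacing each activation with a slope from its sector. Such certificates therefore leave two questions open. Which tracking problems become solvable once neurons are allowed, and how many neurons does it take?

A classical test case is a finite list of candidate plants, such as operating points or failure modes. For two plants, the existence of a common linear stabilizer is decided on the real axis by parity interlacing \cite{youla,vidyasagar}. For three, Blondel et al.~\cite{bgmr} proved that removing all real unstable closed-loop poles is not enough, and no test by finitely many rational operations exists \cite{bg}. Recent results on linear controllers with memory are in \cite{zeng}. The limitation can be avoided by a periodic controller \cite{kpt}, by switching logic \cite{fu,rantzer}, or by a general nonlinear dynamic state feedback \cite{shakouri}. For NN controllers, \cite{calafiore} proves a cost advantage over linear control for a known plant with input constraints. We know of no earlier result in which a fixed number of neurons overcomes the obstruction of \cite{bgmr}.

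We show that one neuron does, whatever the number and the order of the plants. Theorem~\ref{th:main} states that if a linear controller removes all real unstable eigenvalues from the closed loops of a finite family, then a linear filter in feedback with one ReLU achieves offset-free tracking for the whole family. The controller sees only the tracking error. It is time-invariant and globally Lipschitz, and the entire closed-loop state converges exponentially. Theorem~\ref{th:siso} makes the condition explicit for single-input single-output (SISO) plants and proves that its part on the positive real axis is necessary for every ReLU network. The number one is optimal, since zero neurons do not suffice in general.

The proof lets one neuron play the roles of many at different times. This idea is known for delay loops with externally modulated weights \cite{stelzer}, and single threshold neurons with memory are studied in \cite{cosnard}. Here there is no external clock, and the scheme must work from every initial state and at every amplitude. We also use the principle that oscillatory modes can be steered by nonnegative inputs \cite{evans}.

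Section~\ref{sec:tracking} sets up the problem and provides the tools. Section~\ref{sec:stability} constructs the controller and proves both theorems. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes.

\section{Setpoint tracking}\label{sec:tracking}
We first describe the control problem and then prepare three ingredients of the analysis. We write $a^+=\max\{a,0\}$. Homogeneous always means positively homogeneous of degree one.

\subsection{Problem setting}
The plant is an unknown member of the finite family
\[
\mathrm G_i:\qquad x_{k+1}=A_ix_k+B_iu_k,\qquad y_k=C_ix_k,\qquad i=1,\dots,N,
\]
with $u_k,y_k\in\R^{n_r}$. The realizations are minimal, their orders may differ, and their transfer matrices $P_i$ are distinct. As in \cite{pauli}, each matrix $\left[\begin{smallmatrix}A_i-I&B_i\\ C_i&0\end{smallmatrix}\right]$ is nonsingular, so a constant reference $r$ determines a unique steady state $(x_*,u_*)$ of $\mathrm G_i$. We use the output error configuration of \cite{pauli} and give the controller a memory $z_k$:
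\begin{equation}\label{eq:ctrl}
e_k=r-y_k,\qquad \xi_{k+1}=\xi_k+e_k,\qquad z_{k+1}=f(z_k,e_k),\qquad u_k=k_\xi\xi_k+\kappa(z_k,e_k).
\end{equation}
The gain $k_\xi$ is any fixed invertible matrix. We call \eqref{eq:ctrl} a \emph{ReLU controller} if $f$ and $\kappa$ are continuous and piecewise affine with finitely many pieces. This covers ReLU networks of any width and depth. It is a \emph{one-neuron controller} if
\[
\begin{bmatrix}f(z,e)\\ \kappa(z,e)\end{bmatrix}=W^0\begin{bmatrix}z\\ e\end{bmatrix}+W^2\left(W^1\begin{bmatrix}z\\ e\end{bmatrix}\right)^+
\]
with a matrix $W^0$, a row $W^1$ and a column $W^2$.

A controller \emph{achieves tracking} if, for every $i$ and $r$, the closed loop has a globally exponentially stable equilibrium. The integrator then forces $y_k\to r$. For linear and one-neuron controllers, the deviation from $(x_*,k_\xi^{-1}u_*,0)$ obeys homogeneous dynamics that do not depend on $r$, so it suffices to treat $r=0$. Our hypothesis is the following.
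\begin{itemize}
\item[(R)] There is a linear controller \eqref{eq:ctrl} for which none of the $N$ closed-loop matrices has a real eigenvalue $\lambda$ with $|\lambda|\ge1$.
\end{itemize}
Any number of nonreal unstable eigenvalues is allowed.

\subsection{Homogeneity}
Fix an integer $H$. For a sequence $X=(X_k)$ of vectors, put $|X|_k=\sum_{j=0}^H\|X_{k+j}\|$. We call $X$ \emph{persistent} if $\liminf_k|X|_k>0$.

\begin{lemma}\label{lem:hom}
(i) Let a continuous homogeneous map send a closed cone in a Euclidean space into itself. If the origin is not globally exponentially stable, then some trajectory has norm at least one at all times.

(ii) Let $X^1,X^2,\dots$ be persistent and satisfy $|X|_{k+1}\le c_0|X|_k$ for all large $k$, with a common constant $c_0$. We can delete an arbitrarily long initial segment of each and rescale each, such that a subsequence converges pointwise to a persistent sequence.
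\end{lemma}
\begin{proof}
(i) Otherwise every unit vector has an iterate of norm less than one. By compactness, every trajectory then contracts by a fixed factor within a bounded number of steps.

(ii) Start each sequence at a late time $k_0$ with $0<|X|_{k_0}\le2\inf_{k\ge k_0}|X|_k$ and divide by $|X|_{k_0}$. Then $1/2\le|X|_k\le c_0^k$, and a diagonal argument applies.
\end{proof}

\subsection{Basis transformations}
Linear feedback brings the unstable parts of all plants into a common form. In the next lemma and in Sections~\ref{sec:constr} and \ref{sec:global}, the letters $x,u,y$ refer to this reduced model.

\begin{lemma}\label{lem:modal}
Under (R), there are a linear controller with an additional scalar input $u$ and scalar output $y$, integers $n,J$, and a triple $(A,b,c)$ with these properties.
\begin{enumerate}
\item $\R^n$ is an orthogonal sum of planes $E_1,\dots,E_{n/2}$. On $E_l$, the matrix $A$ is $\varrho_l$ times a rotation by $\omega_l$, where $1\le\varrho_1<\varrho_2<\cdots$ and $\omega_l/\pi$ is irrational. Both $b$ and $c$ have a nonzero component in every plane.
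\item The closed loop with $\mathrm G_i$ splits into a Schur stable part driven by $u$ and a part
\[
x_{k+1}=Ax_k+\Pi_ibu_k,\qquad x_k\in\operatorname{range}\Pi_i,
\]
where $\Pi_i$ is the orthogonal projection onto a sum of the planes. For $k\ge J$,
\[
y_k=cx_k+\textstyle\sum_{j=1}^J\mu_{ij}u_{k-j}
\]
with suitable constants $\mu_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard the controller in (R) as a static gain from $(z,e)$ to $(f,\kappa)$. The $N$ systems on which it acts have distinct transfer matrices. By the Hautus test and the standing assumptions, they are stabilizable and detectable. Condition (R) survives small perturbations.

For a minimal system, almost every static output feedback gives simple eigenvalues \cite{davison}. We may thus assume that all eigenvalues of modulus at least one are simple. Call them, and their continuations under the perturbations below, critical. For a generic input direction and a generic output direction, they are controllable and observable through the resulting scalar channel, and the scalar transfer functions $p_i$ are distinct.

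Close this channel with a small gain $t\ne0$. The critical eigenvalues of loop $i$ now solve $p_i(\lambda)=1/t$. Since $p_i-p_j$ has finitely many zeros, different loops have no critical eigenvalue in common, except for finitely many $t$. Next replace $t$ by $t+\psi(1/\lambda)$ with a small real polynomial $\psi$. To first order, a critical eigenvalue moves by $\psi(1/\lambda)/(1/p_i)'(\lambda)$. If the degree of $\psi$ is large, these displacements can be prescribed independently in the upper half plane. By the submersion theorem, we can make the moduli of different conjugate pairs distinct and all angles irrational multiples of $\pi$.

Let $A$ be the direct sum of the parts of the $N$ loops with $|\lambda|\ge1$, in real modal coordinates. Let $\chi$ be the product of the characteristic polynomials of the remaining parts and let $J=\deg\chi$. Passing the scalar output through the filter $\chi(\lambda)/\lambda^J$ gives the formula for $y_k$, by the Cayley--Hamilton theorem. No mode of $A$ is hidden, because all roots of $\chi$ have modulus less than one.
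\end{proof}

\subsection{Evaluating a network with one neuron}
A \emph{circuit of size $\nu$} is a list of $\nu$ neurons. Each is the positive part of a linear combination of the inputs and of earlier neurons, and the last one is the output. The next lemma shows that one neuron with delayed self-feedback can evaluate a circuit. The evaluation is reliable after the input has been negative for a while. At other times, the only possible error is a reduction of the first argument.

\begin{lemma}\label{lem:fold}
For all $q,\nu$ there are integers $D>d_1>\dots>d_q\ge1$ with the following property. Let $R>0$ and let $\Psi:\R\times\R^q\to\R$ be a circuit of size $\nu$ such that $\Psi(\bar\beta,\zeta)=0$ whenever $\|\zeta\|_\infty\ge R\bar\beta$. Then there are coefficients $\gamma_d(\Gamma,K)$, defined for $\Gamma,K\ge1$, for which the recursion
\begin{equation}\label{eq:fold}
w_k=\Big(\Gamma^{-2}\beta_k+\sum_{d=1}^{2D}\gamma_d(\Gamma,K)\,w_{k-d}\Big)^+
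\end{equation}
behaves as follows. Call $(\beta,w)$ a \emph{$\Gamma$-limit} if it is a pointwise limit of solutions with $w\ge0$ along a sequence $K\to\infty$. After an initial segment whose length depends only on $D$:
\begin{enumerate}
\item[(i)] Every $\Gamma$-limit satisfies $w_k\le c_0\max_{0\le d\le D}|\beta_{k-d}|$, with $c_0$ independent of $\Gamma$.
\item[(ii)] Every pointwise limit of $\Gamma$-limits along a sequence $\Gamma\to\infty$ satisfies
\[
w_k=\Psi(\bar\beta_k,\beta_{k-d_1},\dots,\beta_{k-d_q})\quad\text{for some }0\le\bar\beta_k\le\beta_{k-D}^+ .
\]
If $\beta_{k-D-j}<0$ for $j=1,\dots,4D$, then this holds with $\bar\beta_k=\beta_{k-D}^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The coefficients.} Form a feed-forward network with the following groups of nodes, in this order. Here $i=1,\dots,q$, and an arrow gives the weighted input of a node.
\[
\begin{gathered}
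\mathsf c_0;\quad \mathsf c_1\leftarrow\Gamma\mathsf c_0;\quad \mathsf c_2\leftarrow\mathsf c_1;\quad
\mathsf r_i\leftarrow(R/\Gamma)\mathsf c_2;\quad \mathsf r_i'\leftarrow\Gamma\mathsf r_i;\quad \mathsf r_i''\leftarrow\mathsf r_i';\\
\text{the neurons of $\Psi$ on the inputs }\big(\mathsf c_2,(\mathsf r_i''-R\mathsf c_2)_i\big),\text{ with last neuron }\mathsf p;\\
\mathsf h\leftarrow\mathsf p;\quad \mathsf h'\leftarrow-\mathsf p;\quad \mathsf g\leftarrow\mathsf h+\mathsf h';\quad \mathsf g'\leftarrow\mathsf g;\quad \mathsf o\leftarrow\Gamma\mathsf g'.
\end{gathered}
\]
Number the nodes from zero and give them the positions $s_0=0$ and $s_j=4^{j-1}$. Let $S$ be the set of positions, $D=\max S$, and $D-d_i$ the position of $\mathsf r_i$. Sums of three elements of $S$ determine their summands. In particular, nonzero differences have unique representations.

For $d=s_j-s_i>0$, let $\gamma_d$ be the weight from node $i$ to node $j$, or zero if there is no such edge. These lags are \emph{allowed}. All other $d\in\{1,\dots,2D\}$ are \emph{forbidden}, and we set $\gamma_d=-K^{2D+1-d}$ for them.

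\emph{Frames.} A translate of $S$ is a \emph{direct frame} and a translate of $-S$ is a \emph{reversed frame}. Any set of times with pairwise allowed distances lies in a frame. Indeed, move one of the times to $0$ and write each other time as $s_i-s_j$. By uniqueness of triple sums, any two of these index pairs share the first or the second index. Hence all share the first or all share the second. By uniqueness of differences, two such times lie in exactly one frame of each kind, and three such times lie in only one frame.

\emph{The limit $K\to\infty$.}Consider a $\Gamma$-limit with approximating solutions $w^K$. Call $k$ a \emph{pulse} if $w_k>0$, and put $v_k=\Gamma^{-2}\beta_k+\sum_{d\text{ allowed}}\gamma_dw_{k-d}$. Three facts hold.
\begin{itemize}
\item[(F1)] $0\le w_k\le v_k^+$.
\item[(F2)] If $k$ is a pulse and $|t-k|$ is forbidden, then $w_t=0$. Moreover, the contribution of $w^K_t$ through a forbidden lag to any time $k'>k$ tends to zero.
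\item[(F3)] If a frame contains three pulses, then $w_{k'}=v_{k'}^+$ at all later times $k'$ of this frame.
\end{itemize}
Fact (F1) is clear. For (F2), if $t>k$ then $w_t^K=0$ for large $K$. If $t<k$ then $K^{2D+1-(k-t)}w_t^K$ stays bounded, and longer lags carry smaller powers of $K$. For (F3), let $k'-t$ be a forbidden lag. Then $t$ is outside the frame and within $2D$ of the three pulses. So it is at a forbidden distance from one of them, and (F2) applies.

By (F2), pulses at distance at most $2D$ are at an allowed distance, which is at most $D$. The pulses therefore form clusters, each contained in a frame and separated from the others by more than $2D$. On a direct frame containing a cluster, $v$ is the weighted input of the corresponding node plus $\Gamma^{-2}\beta$. On a reversed frame the same holds with all edges reversed. We denote the value of $w$ at a node by the name of that node.

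Induction along the frame with (F1) gives the following orders, relative to the largest $|\beta|$ met so far in the frame. In a direct frame, $\mathsf c_0,\mathsf r_i=O(\Gamma^{-2})$ and $\mathsf o=O(1)$. In a reversed frame, $\mathsf o=O(\Gamma^{-2})$ and $\mathsf c_0,\mathsf r_i=O(1)$. In both cases, all other nodes are $O(\Gamma^{-1})$. This proves (i).

\emph{The limit $\Gamma\to\infty$.}
If $w_k\to0$, the first claim of (ii) holds with $\bar\beta_k=0$. Suppose $w_k$ has a positive limit. Pass to a subsequence on which the cluster of $k$ lies in a fixed frame and all node values, divided by the orders above, converge.

Assume that the frame is reversed. If $\Gamma\mathsf g\to0$, then $\Gamma\mathsf p\to0$ by (F1). Otherwise, (F1) shows that $\mathsf o,\mathsf g',\mathsf g$ are pulses for large $\Gamma$. By (F3), both $\mathsf h$ and $\mathsf h'$ then equal $\mathsf g+O(\Gamma^{-2})$. The weighted input of $\mathsf p$ is $\mathsf h-\mathsf h'$, so again $\Gamma\mathsf p\to0$. By (F1), every subsequent node is of strictly smaller order than listed above. Thus all nodes tend to zero, a contradiction.

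Hence the frame is direct and $k$ is its node $\mathsf o$. Put $\bar\beta_k=\lim\Gamma\mathsf c_2$, which is at most $\beta_{k-D}^+$ by (F1). If $\bar\beta_k=0$, then some $\Gamma\mathsf r_i''$ has a positive limit, as otherwise $\mathsf o\to0$. Then $\mathsf r_i,\mathsf r_i',\mathsf r_i''$ are pulses, and (F3) yields $\mathsf o\to\Psi(0,\cdot)=0$, a contradiction. So $\bar\beta_k>0$, and $\mathsf c_0,\mathsf c_1,\mathsf c_2$ are pulses. Now (F3) gives
\[
\mathsf o\to\Psi\big(\bar\beta_k,(\max\{\beta_{k-d_i},-R\bar\beta_k\})_i\big).
\]
The maxima can be dropped: if one of them changes an argument, then $\Psi$ vanishes with or without it.

Finally, let $k_0=k-D$, and suppose that $\beta<0$ on $[k_0-4D,k_0)$ and $\beta_{k_0}>0$. The case $\beta_{k_0}\le0$ needs no proof. The same strict inequalities hold in the $\Gamma$-limits for large $\Gamma$. The first pulse of a cluster needs $\beta>0$, so there is no pulse in $[k_0-3D,k_0)$. On $[k_0-2D,k_0)$ we then have $v<0$, and thus $w^K=0$ for large $K$. Therefore $w_{k_0}=\Gamma^{-2}\beta_{k_0}$, and $w_{k_0+1}=v_{k_0+1}>0$ for large $\Gamma$. The times $k_0+2$ and $k_0+3$ are at the forbidden distance $2$ from these pulses, so $w_{k_0+4}=v_{k_0+4}^+$ by (F2). Hence $\Gamma\mathsf c_2\to\beta_{k_0}$ in the frame $k_0+S$, and (F3) applies as before.
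\end{proof}

\section{Stability analysis}\label{sec:stability}
We now build the controller, prove global stability, and then specialize to SISO plants.

The design is as follows. Without control, the fastest unstable mode eventually dominates and its phase visits a narrow arc. The controller then emits a burst of nonnegative pulses that cancels the unstable state. The first pulse causes the later ones through a linear echo filter. A continuous controller must also produce bursts of intermediate strength, and the corrections are shaped so that these cannot prevent convergence.

\subsection{Construction of the controller}\label{sec:constr}
We use the model of Lemma~\ref{lem:modal} and assume $n>0$, since otherwise the linear controller suffices. Put
\[
p=2n^2,\qquad q=n+1+p(p+1)/2 .
\]
The function $\Psi$ in \eqref{eq:Psi} below is built from linear maps, maxima, minima and absolute values, and their number depends only on $n$. So it is a circuit whose size $\nu$ is already determined. Fix the integers $D,d_1,\dots,d_q$ of Lemma~\ref{lem:fold}. All later choices affect only the weights of $\Psi$.

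\paragraph{Lags.}
By Dirichlet's approximation theorem, there is an $m\ge1$ such that every $m\omega_l$ is at distance less than $\pi/(4D+1)$ from $2\pi\mathbb Z$. These distances are nonzero. We use \eqref{eq:fold} with every lag multiplied by $m$, so that Lemma~\ref{lem:fold} applies on each residue class modulo $m$. Put
\[
\rho_0=mD,\qquad\rho_i=md_i,\qquad\bar\rho=5mD,\qquad\zeta_k=(\beta_{k-\rho_1},\dots,\beta_{k-\rho_q}).
\]
Call a window $(\beta_{k-\rho})_{0\le\rho\le\bar\rho}$ \emph{good} if
\[
\beta_{k-\rho_0-jm}<0\quad(j=1,\dots,4D)\qquad\text{and}\qquad R\beta_{k-\rho_0}>\|\zeta_k\|_\infty .
\]
Good windows form an open convex cone. The \emph{free window} of a state $x$ is $(cA^{-\rho}x)_{0\le\rho\le\bar\rho}$. In $4D$ steps of length $m$, each mode turns by less than $\pi$. We can therefore choose unit vectors $v_l\in E_l$, and then a large $R$, such that the free window of every $v_l$ is good.

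Let $\mathcal Ox=(cA^{-\rho_i}x)_{i=1}^q$. A real vector $\ell$ satisfies $\ell^\top\mathcal O=0$ exactly when $\sum_i\ell_i\tau^{d_i}$ vanishes at the $n$ distinct points $\lambda^{-m}$, where $\lambda$ runs through the eigenvalues of $A$. We use Obreschkoff's extension of Descartes' rule \cite{obreschkoff}: for a real polynomial of degree at most $D$, the number of nonzero roots with $|\arg\tau|<\pi/(D+1)$ is at most the number of sign changes in its coefficients.

It follows that a nonzero $\ell$ with $\ell^\top\mathcal O=0$ has more than $n$ nonzero entries. In particular, $\mathcal O$ is injective. Choose such an $\ell$ supported on $n+1$ indices that include $1$ and $q$. By the same rule, its polynomial has no positive root. We fix the sign so that
\[
\ell(\tau)=\textstyle\sum_i\ell_i\tau^{\rho_i-\rho_q}>0\qquad\text{for all }\tau\ge0 .
\]
By the theorem of Poincar\'e and P\'olya \cite{polya}, there is a $j_0$ such that all coefficients of $(1+\tau)^j\ell(\tau)$ are strictly positive for $j\ge j_0$.

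\paragraph{Pulse times.}
Choose an infinite sequence of integers $t\ge\bar\rho+j_0+2$, each at least three times the previous one, along which $t\omega_l$ is dense modulo $2\pi$ for each $l$. Every nonzero linear functional is negative on some $A^{-t}b$, as is seen from its nonzero component with the smallest $\varrho_l$. Hence the convex cone generated by these vectors is $\R^n$. Apply Carath\'eodory's theorem to the $2n$ signed coordinate vectors. It gives times $t_1<\dots<t_p$ in the sequence such that
\begin{equation}\label{eq:span}
\text{every vector in $\R^n$ is a nonnegative combination of }A^{-t_1}b,\dots,A^{-t_p}b .
\end{equation}
Put $t_0=0$, $\Delta=t_p$, $L=4\Delta+J$ and $T=L+2\Delta$. Let
\[
\mathcal D_j=\{t_j-t_i: 0\le i<j\},\qquad\mathcal D=\textstyle\bigcup_j\mathcal D_j ,
\]
so that $\mathcal D_0=\emptyset$. The $p(p+1)/2$ elements of $\mathcal D$ are at least $t_1$ away from each other and from zero.

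\paragraph{Echo filter.}
We connect the neuron output $w$ to the plant and to the neuron input by
\begin{equation}\label{eq:wiring}
u_k=w_{k-\Delta},\qquad\beta_k=y_k+\Lambda\sum_{s=1}^Lh_sw_{k-s},
\end{equation}
where $\Lambda$ is a large gain. Set $h_s=0$ outside $[1,L]$. The echo of $w_{k-d}$ enters $\zeta_k$ with coefficient $\Lambda f_d$, where $f_d=(h_{d-\rho_i})_{i=1}^q$. Call the lags $\rho_q<d\le\rho_1+L$ \emph{visible}. At all other lags, $f_d=0$.

\begin{lemma}\label{lem:echo}
The coefficients $h_s$ can be chosen such that:
\begin{enumerate}
\item $\ell^\top f_d=0$ for $d\in\mathcal D$, and $\ell^\top f_d>0$ for all other visible $d$;
\item the vectors $f_d$, $d\in\mathcal D$, are linearly independent modulo the range of $\mathcal O$;
\item for each $d\in\mathcal D$, the window $(h_{d-\rho})_{0\le\rho\le\bar\rho}$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel of $\ell^\top$ has dimension $n+|\mathcal D|$. Choose vectors $f_d'$ in it, for $d\in\mathcal D$, that are independent modulo the range of $\mathcal O$. Fix $d\in\mathcal D$. Since $\ell_1\ell_q\neq0$, a recursion in both directions gives a sequence $h'$ with $(h'_{d-\rho_i})_i=f_d'$ and $\sum_i\ell_ih'_{d'-\rho_i}=1$ for all $d'\ne d$. On the interval $[d-\bar\rho,d]$, set
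\[
h_s=cA^{s-d}v_1+\epsilon h_s' .
\]
For small $\epsilon>0$, this gives the second and third properties. It also gives the first property for every $d'$ such that $[d'-\rho_1,d'-\rho_q]$ lies in one of these intervals.

The rest of $[1,L]$, including both ends, consists of gaps with more than $j_0$ points each. Fill a gap of $j+1$ points with a large multiple of the coefficients of $(1+\tau)^j$. Its contribution to $\ell^\top f_{d'}$ is positive if $[d'-\rho_1,d'-\rho_q]$ meets the gap, and zero otherwise. A large enough multiple completes the proof.
\end{proof}

By Lemma~\ref{lem:echo}, there are linear maps $\zeta\mapsto\hat x$ and $\zeta\mapsto\eta_d$, for $d\in\mathcal D$, that recover the coefficients of any vector $\zeta=\mathcal O\hat x+\sum_{d\in\mathcal D}\eta_df_d$. For $j=0,\dots,p$, define the penalty
\[
\pi_j(\zeta)=|\ell^\top\zeta|+\sum_{d\in\mathcal D\setminus\mathcal D_j}|\eta_d| .
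\]

\paragraph{Trigger and correction.}
In $E_l$, choose six unit vectors $v_{l1},\dots,v_{l6}$ in cyclic order, with consecutive angles less than $\pi/2$. Let $v_{l1}$ and $v_{l2}$ be at angles $\pm\varepsilon$ from $v_l$. Write the $E_l$-component of $x$ as $\sum_\alpha\phi_{l\alpha}(x)v_{l\alpha}$, a nonnegative combination of two consecutive vectors. Each $\phi_{l\alpha}$ is the positive part of a minimum of two linear forms. With $\phi_l=\sum_\alpha\phi_{l\alpha}$, define
\[
g(x)=\max_l\Big(\min\{\phi_{l1}(x),\phi_{l2}(x)\}-\varepsilon^{-1}\sum_{l'\ne l}\phi_{l'}(x)\Big)^+,\qquad\mathcal T=\overline{\{g>0\}} .
\]
As $\varepsilon\to0$, the cone $\mathcal T$ shrinks to the rays through the $v_l$. All rotation angles are irrational multiples of $\pi$. We can therefore fix $\varepsilon$ such that every nonzero $x\in\mathcal T$ has a good free window and
\begin{equation}\label{eq:noreturn}
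A^d\mathcal T\cap\mathcal T=\{0\},\qquad d=1,\dots,T .
\end{equation}
The forward $A$-orbit of each of $v_{l1},v_{l2}$ enters $\{g>0\}$. Fix $M\ge1$ such that
\begin{equation}\label{eq:M}
\max\{\phi_{l1}(x),\phi_{l2}(x)\}\le Mg(x)\quad\text{at each of these first entry points }x .
\end{equation}
The \emph{correction of strength $a\ge0$} is the map
\[
\mathcal S(x,a)=x-\sum_{l,\alpha}\delta_{l\alpha}(x,a)v_{l\alpha},\qquad
\delta_{l\alpha}(x,a)=\min\Big\{\phi_{l\alpha}(x),\Big(a-\sum_{l'<l}\phi_{l'}(x)\Big)^+\Big\}.
\]
It changes a mode only if it sets all modes of lower index to zero. Since the angles are acute, it does not increase the norm of any mode.

By \eqref{eq:span}, we can write $-b$ and each $-A^{\Delta+1}v_{l\alpha}$ as nonnegative combinations of the $A^{-t_j}b$. This gives functions $U_j(x,a)$, nonnegative combinations of $a$ and the $\delta_{l\alpha}$, with
\begin{equation}\label{eq:U}
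ab+\sum_{j=1}^pU_j(x,a)A^{-t_j}b=A^{\Delta+1}\big(\mathcal S(x,a)-x\big),\qquad0\le U_j(x,a)=O(a).
\end{equation}
If $x\in\operatorname{range}\Pi_i$, then the right-hand side lies in this range too. So \eqref{eq:U} also holds with $\Pi_ib$ in place of $b$. The same pulses therefore work for whichever plant is present.

\paragraph{The circuit.}
With $j=1,\dots,p$ in the second line, set
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_0(\zeta)&=\big(Mg(\hat x)-\Lambda\pi_0(\zeta)\big)^+,\\
\Psi_j(\zeta)&=\big(U_j(A^{-t_j}\hat x,\ \eta_{t_j}^+/\Lambda)-\pi_j(\zeta)\big)^+,\\
\Psi(\bar\beta,\zeta)&=\min\Big\{\max_{0\le j\le p}\Psi_j(\zeta),\ \Lambda\big(R\bar\beta-\|\zeta\|_\infty\big)^+\Big\}.
\end{aligned}
\end{equation}
The controller consists of the linear controller of Lemma~\ref{lem:modal}, the filters \eqref{eq:wiring}, and the recursion \eqref{eq:fold} for this $\Psi$ with its lags multiplied by $m$. The circuit only determines filter coefficients. The sole nonlinearity is the positive part in \eqref{eq:fold}, so this is a one-neuron controller. Its remaining parameters are $\Lambda$, $\Gamma$ and $K$.

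\subsection{Global stability}\label{sec:global}
\begin{theorem}\label{th:main}
If the finite family $\mathrm G_1,\dots,\mathrm G_N$ satisfies (R), then a one-neuron controller achieves tracking. Specifically, the controller above does so if $\Lambda$, then $\Gamma$, and then $K$ are chosen large enough.
\end{theorem}
\begin{proof}
Since the family is finite, we can treat one plant at a time. Consider the reduced loop with state $(x_k,w_{k-1},\dots,w_{k-H})$, where $H=L+\bar\rho$, on the cone $x\in\operatorname{range}\Pi_i$, $w\ge0$. Every trajectory of the full loop obeys the reduced equations after finitely many steps, and its remaining states form a stable linear system driven by the reduced state. By Lemma~\ref{lem:hom}(i), it suffices to prove that the reduced loop has no persistent trajectory $(x_k,w_k)$.

Suppose that the claim fails. Then there are arbitrarily large $\Lambda$, for each of them arbitrarily large $\Gamma$, and for each of those arbitrarily large $K$, with a persistent trajectory. Throughout the proof we disregard an initial segment of time.

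\emph{Step 1: the limits $K\to\infty$ and $\Gamma\to\infty$.}
Fix $\Lambda$ and apply Lemma~\ref{lem:hom}(ii) twice. The required growth bound is uniform in $K$ because the forbidden lags have negative coefficients. It is uniform in $\Gamma$ by Lemma~\ref{lem:fold}(i). We obtain a persistent solution of the plant equations and \eqref{eq:wiring} for which, by Lemma~\ref{lem:fold}(ii),
\begin{equation}\label{eq:macro}
0\le w_k\le\max_j\Psi_j(\zeta_k),\qquad w_k=\Psi(\beta_{k-\rho_0},\zeta_k)\ \text{ if the window at $k$ is good.}
\end{equation}
In Steps 2 and 3, $\Lambda$ is large. The constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend neither on $\Lambda$ nor on the trajectory.

\emph{Step 2: pulses come in isolated bursts.}
Let $\sigma_j(k)$ be the sum of $w_{k-d}$ over all visible $d\notin\mathcal D_j$. For $0\le\rho\le\bar\rho$, the difference $y_{k-\rho}-cA^{-\rho}x_k$ is a fixed linear combination of the $w_{k-d}$ with $\Delta<d\le\Delta+\bar\rho+J$. These lags are visible and outside $\mathcal D$.

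Since $w\ge0$, Lemma~\ref{lem:echo} shows that $\ell^\top\zeta_k$ is comparable to $\Lambda$ times the sum of $w_{k-d}$ over the visible $d\notin\mathcal D$. Up to a constant, the same quantity bounds the errors in $\hat x$ and $\eta_d$. Hence, for every $j$,
\begin{equation}\label{eq:decode}
\pi_j(\zeta_k)\asymp\Lambda\sigma_j(k),\qquad
\|\hat x-x_k\|+\sum_{d\in\mathcal D}|\eta_d-\Lambda w_{k-d}|\lesssim\Lambda\sigma_j(k).
\end{equation}

Call $k$ an \emph{onset} if $\Psi_0(\zeta_k)>0$. As $g$ is Lipschitz, \eqref{eq:decode} implies at an onset that
\begin{equation}\label{eq:onset}
0<\Psi_0(\zeta_k)\le Mg(x_k),\qquad\sigma_0(k)\lesssim\Lambda^{-2}\|x_k\| .
\end{equation}
Any two onsets are more than $2\Delta$ apart. Indeed, for onsets $k'<k\le k'+2\Delta$ we would have
\[
\|x_k-A^{k-k'}x_{k'}\|\lesssim\sigma_0(k)\lesssim\Lambda^{-2}\|x_k\|,\qquad x_k,x_{k'}\in\mathcal T\setminus\{0\}.
\]
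For large $\Lambda$, this contradicts \eqref{eq:noreturn}, because $\mathcal T$ is a closed cone.

Next, suppose $\Psi_j(\zeta_k)>0$ with $j\ge1$, and put $k_0=k-t_j$. From $U_j=O(a)$ and \eqref{eq:decode}, we get $\Lambda\sigma_j(k)\lesssim w_{k_0}+\sigma_j(k)$. Thus
\begin{equation}\label{eq:follow}
\sigma_j(k)\lesssim w_{k_0}/\Lambda,\qquad0<\Psi_j(\zeta_k)\lesssim w_{k_0}.
\end{equation}
We claim that $k_0$ is an onset. If not, then $0<w_{k_0}\le\Psi_{j'}(\zeta_{k_0})$ for some $j'\ge1$. The lag $t_j+t_{j'}$ is visible and not in $\mathcal D_j$. Applying \eqref{eq:follow} at both times gives
\[
w_{k_0}\lesssim w_{k_0-t_{j'}}\le\sigma_j(k)\lesssim w_{k_0}/\Lambda,
\]
which is impossible.

Hence $w$ vanishes except at the times $k_0+t_j$, where $k_0$ is an onset and $0\le j\le p$. At such a time, only $\Psi_j$ can be positive.

\emph{Step 3: a burst performs a correction.}
Let $k_0$ be an onset, and put $x=x_{k_0}$ and $a=w_{k_0}\in[0,Mg(x)]$. Let $k=k_0+t_j$ with $j\ge1$. All earlier bursts ended more than $\Delta$ steps before $k_0$. Since $t_1>\bar\rho$, each of their pulses that affects the window at $k$ other than through $x$ is counted in $\sigma_0(k_0)$. Likewise, $\sigma_j(k)\le\sigma_0(k_0)$.

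Because of the input delay $\Delta$, the present burst has not yet reached the plant, so $x_k=A^{t_j}x+O(\sigma_0(k_0))$. By \eqref{eq:decode} and \eqref{eq:onset},
\[
\Psi_j(\zeta_k)=U_j(x,a)+O(\|x\|/\Lambda).
\]
Moreover, the window at $k$ equals
\[
\Lambda\sum_{i<j}w_{k_0+t_i}\,(h_{t_j-t_i-\rho})_{0\le\rho\le\bar\rho}+O(\|x\|).
\]
By Lemma~\ref{lem:echo}, this is a nonnegative combination of good windows, up to the error term, and the first coefficient is $\Lambda a$.

Suppose $\Lambda a\ge c_1\|x\|$ for a sufficiently large constant $c_1$. Then the window at $k$ is good and $\Lambda a\lesssim R\beta_{k-\rho_0}-\|\zeta_k\|_\infty$. The minimum in \eqref{eq:Psi} is then attained by its first entry, and \eqref{eq:macro} gives $w_k=\Psi_j(\zeta_k)$. If instead $\Lambda a<c_1\|x\|$, then both $w_k$ and $U_j(x,a)$ are $O(\|x\|/\Lambda)$. In either case,
\begin{equation}\label{eq:burst}
w_{k_0+t_j}=U_j(x,a)+O(\|x\|/\Lambda),\qquad j=1,\dots,p .
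\end{equation}

We also need a condition that forces a burst. Suppose $g(x_k)>0$ and there is no onset in $[k-T,k)$. Then $w$ vanishes on $[k-L-\bar\rho,k)$, so the window at $k$ is the free window of $x_k$. It is good, uniformly on the unit sphere of $\mathcal T$. Therefore $k$ is an onset and $w_k=Mg(x_k)$.

\emph{Step 4: the limit $\Lambda\to\infty$.}
Steps 2 and 3 give $w_k\lesssim\max_{0\le d\le\Delta}\|x_{k-d}\|$, so Lemma~\ref{lem:hom}(ii) applies a third time. Choose the subsequence so that the sets of onsets also converge pointwise. In the persistent limit, \eqref{eq:burst} is exact. By \eqref{eq:U}, an onset at $k_0$ then results in
\[
x_{k_0+2\Delta+1}=A^{2\Delta+1}\mathcal S(x_{k_0},a).
\]
Define $\tilde x_k=A^{k-k_0}\mathcal S(x_{k_0},a)$ for $k_0<k\le k_0+2\Delta$, and $\tilde x_k=x_k$ at all other times. This sequence obeys two rules.
\begin{itemize}
\item[(a)] At an onset, $\tilde x_k\in\mathcal T$ and $\tilde x_{k+1}=A\mathcal S(\tilde x_k,a)$ for some $0\le a\le Mg(\tilde x_k)$. At other times, $\tilde x_{k+1}=A\tilde x_k$.
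\item[(b)] If $g(\tilde x_k)>0$ and there is no onset in $[k-T,k)$, then $k$ is an onset with $a=Mg(\tilde x_k)$.
\end{itemize}

\emph{Step 5: these rules force $\tilde x_k=0$ in finite time.}
A mode that is zero stays zero, so the set of nonzero modes is eventually constant.

Suppose that this set has at least two elements, and let $l$ be the largest. From then on, corrections change only the lowest nonzero mode, and they do not increase its norm. So mode $l$ evolves freely and all others become negligible relative to it. There are therefore times $k\to\infty$ along which the direction of $\tilde x_k$ tends to $v_l$. For $1\le d\le T$, the direction of $\tilde x_{k-d}$ tends to that of $A^{-d}v_l$, which is outside $\mathcal T$ by \eqref{eq:noreturn}. By (a) and (b), these times $k$ are eventually onsets whose strength is at least a fixed multiple of $\|\tilde x_k\|$. Such a correction sets all lower modes to zero, a contradiction.

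Suppose that exactly one mode $l$ remains. A correction maps the planar cone $\mathcal T\cap E_l$ into itself. By \eqref{eq:noreturn}, the state is outside $\mathcal T$ during the $T$ steps after any onset. So by (b), every visit to $\{g>0\}$ is an onset of strength $M\min\{\phi_{l1},\phi_{l2}\}$. Such a visit occurs because the rotation is irrational. Since $M\ge1$, it moves the state onto the ray through $v_{l1}$ or $v_{l2}$. By \eqref{eq:M}, the next visit sends the state to zero, again a contradiction.

Thus $\tilde x$ is eventually zero, and so are $x$ and $w$. This contradicts persistence.
\end{proof}

\begin{remark}
Contraction of all unit initial states within a fixed number of steps survives small changes of the plant matrices. The controller of Theorem~\ref{th:main} therefore achieves tracking on a neighborhood of each $\mathrm G_i$ as well.
\end{remark}

\subsection{Single-input single-output plants}
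For $n_r=1$, condition (R) can be checked one pair of plants at a time. Define the coprime polynomials
\[
\mathfrak d_i(\tau)=\det(I-\tau A_i),\qquad\mathfrak n_i(\tau)=\mathfrak d_i(\tau)P_i(1/\tau).
\]
By assumption, $\mathfrak n_i(1)\ne0$. We say that $\mathrm G_i$ and $\mathrm G_j$ \emph{conflict} at $\tau\in[-1,1)$ if $(\mathfrak d_i(\tau),\mathfrak n_i(\tau))$ is a negative multiple of $(\mathfrak d_j(\tau),\mathfrak n_j(\tau))$. This can happen only where their transfer functions agree. They conflict at $\tau=1$ if $\mathfrak n_i(1)\mathfrak n_j(1)<0$. For stable plants, this is the familiar sign change of the steady-state gain \cite{morari}.

\begin{theorem}\label{th:siso}
Consider a finite family of SISO plants as in Section~\ref{sec:tracking}.
\begin{enumerate}
\item[(i)] If no two plants conflict on $[-1,1]$, then a one-neuron controller achieves tracking. This hypothesis holds if and only if, for every pair of plants, some linear controller achieves tracking for that pair.
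\item[(ii)] If a ReLU controller of any size achieves tracking, then no two plants conflict on $[0,1]$.
\end{enumerate}
Consequently, for a family without conflicts on $[-1,0)$, the following are equivalent: some ReLU controller achieves tracking; a one-neuron controller does; every pair admits a linear tracking controller; there is no conflict on $[0,1]$.
\end{theorem}
\begin{proof}
Let $(\tilde A_i,\tilde B_i)$ describe plant and integrator with input $\kappa$. The transfer function from $\kappa$ to $e$ is $\tilde{\mathfrak n}_i/\tilde{\mathfrak d}_i$, where
\[
\tilde{\mathfrak d}_i=\det(I-\tau\tilde A_i)=(1-\tau)\mathfrak d_i+k_\xi\tau\mathfrak n_i,\qquad\tilde{\mathfrak n}_i=-(1-\tau)\mathfrak n_i .
\]
The vector $V_i=(\tilde{\mathfrak d}_i,\tilde{\mathfrak n}_i)$ never vanishes, and $V_i(0)=(1,0)$. A conflict at $\tau$ means exactly that $V_i(\tau)$ and $V_j(\tau)$ point in opposite directions.

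(i) Two plants have a common linear stabilizer if and only if their coprime pairs are proportional with a factor of constant sign at those points of $[-1,1]$ where they are proportional at all. This is the parity interlacing theorem \cite{youla,vidyasagar}. Since $V_i(0)=V_j(0)$, it gives the stated equivalence.

We now verify (R); a version of this step appears in \cite{bgmr}. Choose continuous polar angles $\vartheta_i(\tau)$ of $V_i(\tau)$ with $\vartheta_i(0)=0$. Without conflicts, $|\vartheta_i-\vartheta_j|<\pi$ on $[-1,1]$. So the unit vector with angle $(\max_i\vartheta_i+\min_i\vartheta_i)/2$ has a positive inner product with every $V_i$. Approximating it uniformly, we find polynomials $\mathfrak a,\mathfrak b$ with
\[
\mathfrak a\tilde{\mathfrak d}_i+\mathfrak b\tilde{\mathfrak n}_i>0\quad\text{on }[-1,1]\text{ for all }i .
\]
In particular $\mathfrak a(0)>0$, so the linear controller $-\mathfrak b/\mathfrak a$ is causal. The nonzero closed-loop eigenvalues are the reciprocals of the roots of these polynomials. Thus (R) holds and Theorem~\ref{th:main} applies.

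(ii) We use a degree argument in the spirit of \cite{krasnoselskii}. Take $r=0$. An equilibrium has $x=0$ and $u=0$, so the equilibria correspond to the fixed points of $f(\cdot,0)$, independently of the plant. The unique equilibrium is therefore common to all plants. In deviation variables, $f$ and $\kappa$ agree near it with continuous homogeneous maps, which we denote by the same letters. For $\tau\in[0,1]$, define
\[
\Phi_{i,\tau}(s,z)=\Big(\tilde{\mathfrak d}_i(\tau)s-\kappa\big(z,\tilde{\mathfrak n}_i(\tau)s\big),\ \ z-\tau f\big(z,\tilde{\mathfrak n}_i(\tau)s\big)\Big),\qquad s\in\R .
\]
Suppose $\Phi_{i,\tau}(s,z)=0$ with $\tau>0$. Then the homogeneous closed-loop map multiplies the state $(\tau\operatorname{adj}(I-\tau\tilde A_i)\tilde B_is,\ z)$ by $1/\tau\ge1$. Stability forces this state to be zero. Hence $z=0$ and $V_i(\tau)s=0$, so $s=0$.

At $\tau=0$, the map is $(s,z)\mapsto(s-\kappa(z,0),z)$. It vanishes only at the origin and has Brouwer degree one. By homotopy invariance, every $\Phi_{i,\tau}$ has degree one. A conflict would give $\Phi_{j,\tau}(s,z)=\Phi_{i,\tau}(-\mu s,z)$ for some $\mu>0$. The two degrees would then be opposite, a contradiction.
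\end{proof}

For instance, plants $\mu_1P,\dots,\mu_NP$ with gains $\mu_i>0$ never conflict. One neuron thus handles any finite set of positive gains, also for unstable nonminimum-phase plants.

\section{Example}\label{sec:example}
Consider the three plants
\begin{equation}\label{eq:ex}
x_{k+1}=\theta x_k+u_k,\qquad y_k=x_k,\qquad\theta\in\{-5,0,5\}.
\end{equation}
Here $(\mathfrak d_\theta,\mathfrak n_\theta)=(1-\theta\tau,\tau)$, so there is no conflict. By Theorem~\ref{th:siso}, one neuron achieves tracking. The same holds for any finite set of values of $\theta$.

No linear controller achieves tracking for \eqref{eq:ex}. To see this, we use the link between simultaneous stabilization and omitted values \cite{blondel}. For a controller $-\mathfrak b/\mathfrak a$ with $\mathfrak a(0)=1$, the closed-loop polynomials satisfy
\[
Q_\theta=Q_0-\theta\tau(1-\tau)\mathfrak a,\qquad Q_\theta(0)=1 .
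\]
Suppose none of the three has a zero in the unit disc. Since $Q_5+Q_{-5}=2Q_0$, the function $F=-Q_5/Q_{-5}$ is holomorphic there and omits the values $0$ and $1$. The sharp form of Landau's theorem \cite{hempel} states for such functions that
\[
|F'(0)|\le2|F(0)|\big(\big|\log|F(0)|\big|+4.38\big).
\]
But $F(0)=-1$ and $F'(0)=10$, a contradiction.

Networks with continuously differentiable activations, such as $\tanh$, fail as well, whatever their size. As in the proof of Theorem~\ref{th:siso}(ii), the three loops would have a common equilibrium for $r=0$. Exponential stability would make their linearizations Schur stable. The linearized controller would then achieve tracking for all three plants.

\begin{remark}
Sector-based LMIs such as those in \cite{pauli,yin} cannot certify any controller for \eqref{eq:ex}, even with a separate Lyapunov matrix and multiplier for each plant. Replacing each activation with the lower slope of its sector would give a common linear controller.
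\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a finite family of linear plants, a single ReLU neuron achieves offset-free setpoint tracking as soon as a linear controller can remove the real unstable closed-loop eigenvalues. For SISO plants, this means that pairwise linear solvability is enough. If the plants do not conflict on the negative real axis, no larger ReLU network can solve a tracking problem that one neuron cannot.

Three questions remain open. We have not characterized the families with conflicts on the negative axis. The construction uses finiteness of the family and does not cover general compact families. Finally, the gains are obtained by compactness, and we give no useful bounds on filter order, overshoot or noise sensitivity.

\end{document}
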